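\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sN}{\mathsf N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Sample Cost of Convex Low-Rank plus Sparse\\ Personalization for a Random Federated Linear Layer}
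\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low-rank plus sparse personalization, the clients of a federation share a low-rank weight matrix and each adds a sparse correction. We ask how much local data it takes to learn both parts. We answer this for the nuclear norm plus $\ell_1$ program on one $n\times n$ linear layer, assuming noiseless labels, Gaussian inputs, uniformly random singular vectors, and random supports and signs. The rank is $\rho n$, the corrections have density $s$, each of $M$ clients has $\alpha n$ samples, and $n\to\infty$. For every fixed $M\ge2$ and $1/M<\alpha<1$, exact recovery has a sharp threshold in $s$, which we characterize by a variational formula. If $M\to\infty$ after $n$, with the best nuclear norm weight of order $\sqrt M$, the formula becomes explicit: the federation needs $(M\delta_{\rm sp}+\delta_{\rm lr}+o(1))\,n$ samples in total. Here $\delta_{\rm sp}$ is the Donoho--Tanner constant of density $s$ and $\delta_{\rm lr}$ is the Donoho--Gavish--Montanari constant of rank fraction $\rho$. Thus each client pays for its own pattern, and the global knowledge is paid for once. This additive law can fail for small federations.
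\end{abstract}

\section{Introduction}
Personalized federated learning (PFL) trains one model per client from data that stay on the clients. FedSLR \citep{huang2023} writes each personalized layer as a shared low-rank matrix, the global knowledge, plus a client-specific sparse matrix, the personal pattern. It obtains the two parts with a nuclear norm penalty and an $\ell_1$ penalty.

The analysis of FedSLR concerns convergence to stationary points. It does not say whether the penalties separate what is shared from what is personal, or how much data they need to do so. This matters most when a client has fewer samples than input dimensions. Such a client cannot determine its layer alone. It cannot find its sparse pattern without the shared matrix, and the personal patterns of all clients hide the shared matrix. We therefore study the following question.
\begin{quote}
Exactly how many samples does a federation need to recover the global knowledge and every personal pattern, and how is this cost divided between them?
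\end{quote}

Existing exact thresholds do not apply, for three reasons. (i) A sample reveals the product of an input vector with the whole layer, so the measurement operator is a one-sided matrix multiplication, far from a generic linear map. (ii) Sparsity and low rank hold in the same coordinates, with no random rotation between them. (iii) All clients are sparse in the same basis, so their errors at a given weight are correlated through the shared matrix.

Our contributions, all for the random linear model of Section~\ref{sec:setup}, are as follows.
\begin{itemize}
\item For each fixed number of clients, we prove that exact recovery has a sharp threshold (Theorem~\ref{thm:main}). Its location is decided by four inequalities between an $M$-dimensional problem with no matrices and a Gaussian matrix problem with no sparsity.
\item For many clients, we solve these inequalities (Theorem~\ref{thm:add}). The total sample size at the threshold is the sum of $M$ personal costs and one shared cost, up to an error $o_M(1)\,n$ for the whole federation.
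\item We prove a decoupling principle (Proposition~\ref{prop:dec}) in which entrywise losses, a spectral penalty and the clients' data matrices appear together. We then upgrade it from approximate to exact recovery.
\end{itemize}

\section{Related Work}
\textbf{Personalized federated learning.} The decomposition we study is due to \citet{huang2023}. Statistical guarantees for related models, such as those of \citet{jalali2010}, \citet{pal2022} and \citet{fan2026}, concern sample size orders or other structures. A dense common signal with sparse individual innovations appears in distributed compressive sensing \citep{baron2009}.

\textbf{Low-rank plus sparse recovery.} \citet{chandra2011} and \citet{candes2011} prove exact recovery for one fully observed incoherent matrix. \citet{wright2013} and \citet{tanner2023} treat generic compressive measurements. These are sufficient conditions and do not locate a transition.

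\textbf{Exact thresholds.} The transitions for Gaussian measurements of a sparse vector and of a low-rank matrix are given by \citet{donoho2009}, \citet{donoho2013} and \citet{amelunxen2014}. The closest results to ours are those of \citet{mccoy2013,mccoy2014} and \citet{amelunxen2014} on convex demixing, where statistical dimensions add. They rotate each constituent by an independent uniformly random orthogonal map of the whole ambient space and, when undersampling, use one generic measurement operator. Our model has neither feature.

\textbf{Techniques.} We use leave-one-out analysis \citep{elkaroui2013}, the second-order Poincar\'e inequality \citep{chatterjee2009}, and an interpolation in the spirit of \citet{barbier2019} along a variant of the proximal average \citep{bauschke2008}. Our fixed-point equations have the form familiar from expectation-consistent inference and vector AMP \citep{opper2005,rangan2019}. Lemma~\ref{lem:comp} is a nuclear norm analogue of the deviation inequality of \citet{schechtman2006}. \citet{lovig2025} prove universality for message passing with spectral denoisers when the sensing matrix has independent entries.

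\section{Problem Setup}\label{sec:setup}
There are $M\ge2$ clients. The layer of client $i$ is $L^*+S_i^*\in\R^{n\times n}$. The client holds $m$ inputs, the rows of $D_i\in\R^{m\times n}$, and their outputs $D_i(L^*+S_i^*)$.

\textbf{Fusion program.} For a weight $\lambda>0$, the federation solves
\begin{equation}
\textbf{(P)}\qquad \min_{L,S_1,\dots,S_M}\ \lambda\sqrt n\,\|L\|_*+\sum_{i=1}^M\|S_i\|_1\quad\text{s.t.}\quad D_i(L+S_i)=D_i(L^*+S_i^*)\ \ \text{for all } i.
\end{equation}
Here $\|\cdot\|_1$ is entrywise. We say that (P) \emph{succeeds} if the truth is its unique minimizer, and \emph{fails} if the truth is not a minimizer.

\begin{remark}
Program (P) has the form of the global problem of FedSLR when the loss of client $i$ at $L$ is the $\ell_1$ norm of the cheapest correction that fits its data. That correction is then the personal component. We analyze this joint program, and not the two-stage procedure with a squared loss.
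\end{remark}

\textbf{Optimality condition.} Write $L^*=U\Lambda V^\top$ for the compact SVD and $\cP W=(I-UU^\top)W(I-VV^\top)$. Let $P_i$ be the orthogonal projector onto the row space of $D_i$, and put
\begin{align*}
K&=\{\sqrt n(UV^\top+W):W=\cP W,\ \|W\|_\op\le1\},\\
\cK&=\Big\{Y=(Y_1,\dots,Y_M):Y_i=P_iY_i,\ \sum_iY_i\in\lambda K\Big\},\qquad \cB=-\prod_i\partial\|S_i^*\|_1 .
\end{align*}
The truth is a minimizer of (P) if and only if $0\in\cB+\cK$. The box $\cB$ is a product of intervals, each equal to $\{1\}$, $\{-1\}$ or $[-1,1]$.

\section{Methodology}
We replace the question whether $0\in\cB+\cK$ by two separate problems.

\textbf{Personal side.} Let $I_1,\dots,I_M$ be independent intervals, equal to $\{1\}$, $\{-1\}$ and $[-1,1]$ with probabilities $s/2$, $s/2$ and $1-s$. Let $g\in\R^M$ be an independent standard Gaussian. We may choose any random vector $y$ with $y_i\in I_i$. The inner product is $\ip{y}{y'}=\E\,y^\top y'$.

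\textbf{Global side.} Let $G=(G_1,\dots,G_M)$ be standard Gaussian $n\times n$ matrices independent of $\cK$. We may choose any square-integrable random $Y\in\cK$. The inner product is $\ip{Y}{Y'}=n^{-2}\E\sum_i\tr Y_i^\top Y_i'$.

Such a pair $(y,Y)$ is called \emph{admissible}, and auxiliary randomness is allowed. Let $\Pi_0$ project the client index onto the constant vectors and let $\Pi_1=I-\Pi_0$. Their ranks are $d_0=1$ and $d_1=M-1$. For $j=0,1$ define
\[
\sA_j(y)=\ip{\Pi_jy}{g}/d_j,\qquad \sN_j(y)=\|\Pi_j(y-\sA_j(y)g)\|/\sqrt{d_j}.
\]
Define $\sA_j(Y)$ and $\sN_j(Y)$ in the same way with $G$ in place of $g$.

\begin{definition}[Margin]
The four \emph{gaps} of a pair are $\sA_j(y)-\sN_j(Y)$ and $\sA_j(Y)-\sN_j(y)$ for $j=0,1$. The \emph{margin} $\mathfrak m_n(s)$ is the supremum, over admissible pairs, of the smallest gap.
\end{definition}

\begin{remark}
Informally, the nonlinear residual of each side acts as fresh Gaussian noise for the other side, which must be able to absorb it. This has to happen separately for the average over clients ($j=0$) and for the differences between clients ($j=1$).
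\end{remark}

\section{Theoretical Analysis}
We assume that the three sources of randomness below are independent.

\begin{assumption}[Local data]\label{a1}
The $D_i$ are independent standard Gaussian matrices, and $m/n\to\alpha\in(1/M,1)$.
\end{assumption}
\begin{assumption}[Global knowledge]\label{a2}
$U$ and $V$ are independent uniformly random $n\times r$ orthonormal frames, and $r/n\to\rho\in(0,1)$. The positive singular values are arbitrary.
\end{assumption}
\begin{assumption}[Personal patterns]\label{a3}
The entries of the matrices $\sign S_i^*$ are independent. Each is $\pm1$ with probability $s/2$ and $0$ with probability $1-s$, where $s\in(0,1)$. The magnitudes are arbitrary.
\end{assumption}

\begin{theorem}[Sharp threshold]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, with $M,\alpha,\rho,\lambda$ fixed, the limit $\mathfrak m(s)=\lim_n\mathfrak m_n(s)$ exists.
\begin{itemize}
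\item[(i)] If $\mathfrak m(s)>0$, then (P) succeeds with probability tending to one. Moreover, for some $c>0$ and with probability tending to one, the objective at every feasible point exceeds its value at the truth by at least $c\sqrt n\|L-L^*\|_*+c\sum_i\|S_i-S_i^*\|_1$.
\item[(ii)] If $\mathfrak m(s)<0$, then (P) fails with probability tending to one.
\item[(iii)] There is $s_c\in[0,1]$ such that $\mathfrak m(s)>0$ for $s<s_c$ and $\mathfrak m(s)<0$ for $s>s_c$.
\end{itemize}
\end{theorem}

\begin{remark}
The theorem leaves only $s=s_c$ undecided. For fixed $M$ the formula is variational, and we have no closed form for it. The global side is a Gaussian problem whose geometry depends on $\sum_iP_i$.
\end{remark}

For many clients the formula can be solved. With $g\sim N(0,1)$ and $t\ge0$, put
\begin{align*}
\delta_{\rm sp}(t)&=s(1+t^2)+(1-s)\,\E(|g|-t)_+^2,\\
\delta_{\rm lr}(t)&=\rho(2-\rho)+\rho t^2+\frac{1-\rho}{\pi}\int_0^2\big(\sqrt{1-\rho}\,x-t\big)_+^2\sqrt{4-x^2}\,dx .
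\end{align*}
We write $\delta_{\rm sp}$ and $\delta_{\rm lr}$ for their minima. These are the Gaussian measurement thresholds for sparse vectors and for square low-rank matrices. Let $t_*>0$ be the unique minimizer of $\delta_{\rm sp}(\cdot)$.

\begin{theorem}[Additive law]\label{thm:add}
Fix $s,\rho\in(0,1)$ and $\lambda_0,\epsilon>0$, and put
\[
c_*=\delta_{\rm lr}\big(\lambda_0t_*/\sqrt{1-\delta_{\rm sp}}\big).
\]
There is $M_0$ such that for every fixed $M\ge M_0$, with $\lambda=\lambda_0\sqrt M$ and under Assumptions \ref{a1}--\ref{a3}, the following hold with probability tending to one as $n\to\infty$.
\begin{itemize}
\item If $M\alpha\ge M\delta_{\rm sp}+c_*+\epsilon$, then (P) succeeds.
\item If $M\alpha\le M\delta_{\rm sp}+c_*-\epsilon$, then (P) fails.
\end{itemize}
The best choice of $\lambda_0$ gives $c_*=\delta_{\rm lr}$.
\end{theorem}

\begin{remark}
The total number of samples is $M\alpha n$. The term $M\delta_{\rm sp}n$ is what $\ell_1$ minimization would need if $L^*$ were given to the clients. Learning $L^*$ adds only $\delta_{\rm lr}n<n$ samples to the whole federation. For $s=\rho=0.1$ the total is about $(0.33M+0.35)n$.
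\end{remark}

\begin{remark}
Additivity is not an identity in this model. If $Mm<n$, projecting $L^*$ onto the span of all inputs preserves feasibility and almost surely lowers the nuclear norm, so (P) fails. For fixed $M$ and small $s$ and $\rho$, we have $M\delta_{\rm sp}+\delta_{\rm lr}<1$, and the additive formula would wrongly predict success for some $\alpha<1/M$.
\end{remark}

\section{Conclusion}
For a random linear layer with noiseless data, we have located the exact recovery threshold of convex low-rank plus sparse fusion for every fixed number of clients. In a large federation the personal and shared sample costs add. These are thresholds for program (P), and not information-theoretic limits. Noisy labels, unequal clients, correlated inputs and deep networks are not covered.

\begin{thebibliography}{99}\small
\bibitem[Amelunxen et al.(2014)]{amelunxen2014} D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 2014.
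\bibitem[Araki and Yamagami(1981)]{araki1981} H. Araki, S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 1981.
\bibitem[Barbier and Macris(2019)]{barbier2019} J. Barbier, N. Macris. The adaptive interpolation method. \emph{Probab. Theory Related Fields}, 2019.
\bibitem[Baron et al.(2009)]{baron2009} D. Baron, M. Duarte, M. Wakin, S. Sarvotham, R. Baraniuk. Distributed compressive sensing. arXiv:0901.3403.
\bibitem[Bauschke et al.(2008)]{bauschke2008} H. Bauschke, R. Goebel, Y. Lucet, X. Wang. The proximal average: basic theory. \emph{SIAM J. Optim.}, 2008.
\bibitem[Cand\`es et al.(2011)]{candes2011} E. Cand\`es, X. Li, Y. Ma, J. Wright. Robust principal component analysis? \emph{J. ACM}, 2011.
\bibitem[Chandrasekaran et al.(2011)]{chandra2011} V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 2011.
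\bibitem[Chatterjee(2009)]{chatterjee2009} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
\bibitem[Donoho et al.(2013)]{donoho2013} D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. \emph{PNAS}, 2013.
\bibitem[Donoho and Tanner(2009)]{donoho2009} D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem[El Karoui et al.(2013)]{elkaroui2013} N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 2013.
\bibitem[Fan et al.(2026)]{fan2026} Z. Fan, X. Zhang, G. Li, D. Wang. Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.
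\bibitem[Huang et al.(2023)]{huang2023} T. Huang, L. Shen, Y. Sun, W. Lin, D. Tao. Fusion of global and local knowledge for personalized federated learning. \emph{TMLR}, 2023.
\bibitem[Jalali et al.(2010)]{jalali2010} A. Jalali, P. Ravikumar, S. Sanghavi, C. Ruan. A dirty model for multi-task learning. \emph{NeurIPS}, 2010.
\bibitem[Lata{\l}a(2005)]{latala2005} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 2005.
\bibitem[Lovig et al.(2025)]{lovig2025} M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.
\bibitem[McCoy and Tropp(2013)]{mccoy2013} M. McCoy, J. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.
\bibitem[McCoy and Tropp(2014)]{mccoy2014} M. McCoy, J. Tropp. Sharp recovery bounds for convex demixing, with applications. \emph{Found. Comput. Math.}, 2014.
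\bibitem[Opper and Winther(2005)]{opper2005} M. Opper, O. Winther. Expectation consistent approximate inference. \emph{JMLR}, 2005.
\bibitem[Pal et al.(2022)]{pal2022} S. Pal et al. Sample-efficient personalization: modeling user parameters as low rank plus sparse components. arXiv:2210.03505.
\bibitem[Rangan et al.(2019)]{rangan2019} S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem[Rockafellar and Wets(1998)]{rw1998} R. T. Rockafellar, R. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Schechtman(2006)]{schechtman2006} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 2006.
\bibitem[Tanner and Vary(2023)]{tanner2023} J. Tanner, S. Vary. Compressed sensing of low-rank plus sparse matrices. \emph{Appl. Comput. Harmon. Anal.}, 2023.
\bibitem[Vershynin(2018)]{vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
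\bibitem[Voiculescu(1991)]{voiculescu1991} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 1991.
\bibitem[Wright et al.(2013)]{wright2013} J. Wright, A. Ganesh, K. Min, Y. Ma. Compressive principal component pursuit. \emph{Inf. Inference}, 2013.
\end{thebibliography}

\appendix
\section*{Organization of Appendix}
Appendix~\ref{app:facts} collects facts. Appendix~\ref{app:dec} proves the decoupling principle. Appendices~\ref{app:main} and~\ref{app:add} prove Theorems~\ref{thm:main} and~\ref{thm:add}.

\section{Facts}\label{app:facts}
Constants $c,C$ never depend on $n$, and ``w.h.p.'' means with probability tending to one. We stack $X=(X_1,\dots,X_M)$ as an $Mn\times n$ matrix. A \emph{site} $e$ is a position in an $n\times n$ matrix, and $X_e\in\R^M$ lists the clients' entries there. Let $\mathcal A=\{t_0\Pi_0+t_1\Pi_1\}$. This is the commutative algebra of matrices that commute with client permutations, and it acts on $X$ site by site. The subscript $F$ marks Frobenius norms and inner products, without expectation or normalization. Odd functions act on matrices through their singular values.

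\begin{fact}[Parametrization]\label{f:par}
Put $T=\sum_iP_i$, $H=T^{-1}[P_1,\dots,P_M]$ and $J=\operatorname{diag}(P_i)-H^\top TH$. Then $J$ is the orthogonal projector onto $\{Y:Y_i=P_iY_i,\ \sum_iY_i=0\}$, $HJ=0$, and $\cK=H^\top(\lambda K)+\operatorname{range}J$. With $X_i=S_i^*-S_i$, a point is feasible for (P) if and only if $JX=0$ and $L-L^*=HX$.
\end{fact}

Since $M\alpha>1$, standard bounds on Gaussian singular values give $\|T^{-1}\|_\op\le C$ outside an event of probability $e^{-cn}$. They also give bounded moments of $\|T^{-1}\|_\op$. Exponentially unlikely events therefore contribute $o(1)$ to all norms below. On such an event we may always replace $Y$ by $\lambda\sqrt nH^\top UV^\top\in\cK$.

\begin{fact}[Bounded pairs]\label{f:bdd}
If the gaps of an admissible pair are at least $-C$, then $\|Y\|\le C'$.
\end{fact}
Indeed, $y$ is bounded, so the $\sN_j(Y)$ are bounded. Also $|\sA_0(Y)|\le\lambda$. Hence $Y=\sA_1(Y)\Pi_1G+O(1)$. Applying $I-P_i$ to block $i$ and using $\alpha<1$ bounds $\sA_1(Y)$.

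\begin{fact}[Standard tools]\label{f:tools}
Besides Gaussian concentration, isoperimetry and the Poincar\'e inequality, we use the following.
\begin{itemize}
\item[(a)] \citep{chatterjee2009} Let $\omega$ be standard Gaussian and let $f(\omega)$ have variance $v$. Its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,v^{-1}(\E|\nabla f|^4)^{1/4}(\E\|\nabla^2f\|_\op^4)^{1/4}$.
\item[(b)] \citep[Sections 8.5--8.6]{vershynin2018} Let $0\in\mathcal S\subset\R^d$ have radius $R$ and Gaussian width $w(\mathcal S)$. If $Z_0=0$ and $\|Z_x-Z_{x'}\|_{\psi_2}\le\Lambda|x-x'|$, then $\sup_{\mathcal S}|Z_x|\le C\Lambda(w(\mathcal S)+uR)$ with probability at least $1-2e^{-u^2}$.
\item[(c)] \citep[Section 5.2]{vershynin2018} A function on $SO(n)$, or on a product of two copies, that is $1$-Lipschitz in Frobenius distance has subgaussian fluctuations $C/\sqrt n$.
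\item[(d)] \citep{araki1981} $\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|_F\le\sqrt2\,\|X-X'\|_F$.
\end{itemize}
\end{fact}

Call a matrix-valued map $F$ on a Euclidean space \emph{tame} if
\begin{equation}\label{tame}
\|F\|_\op\le C\sqrt n,\qquad \|\mathrm DF[u]\|_F\le C|u|,\qquad \|\mathrm D^2F[u,v]\|_F\le Cn^{-1/2}|u||v|.
\end{equation}

\begin{fact}[Tame maps]\label{f:tame}
Tame maps are closed under sums, transposition, stacking and the product $FF'/\sqrt n$. Let $k$ be odd with $k'\in C_c^\infty$, and let $F$ be tame or a coordinate projection. Then $\sqrt n\,k(F/\sqrt n)$ is tame, and so is $\mathrm Dk(F/\sqrt n)[F']$ for tame $F'$. Also $\|\mathrm D^2k(W)[u,v]\|_*\le C\|u\|_F\|v\|_F$.
\end{fact}
To see this, pass to Hermitian dilations and differentiate
\[
\mathrm Dk(W)[u]=\int\widehat{k'}(t)\int_0^1e^{i\tau tW}u\,e^{i(1-\tau)tW}\,d\tau\,dt,
\]
using that the exponentials are unitary and that $\widehat{k'}$ decays rapidly.

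We realize $U$ and $V$ as the polar factors of Gaussian $n\times r$ matrices. We collect these matrices and the $D_i$ in a Gaussian vector $\omega$. Since $\rho,\alpha<1$ and $M\alpha>1$, all these matrices and $T$ are well conditioned outside an exponentially unlikely event. By Fact~\ref{f:tame}, $\sqrt n$ times each of $U,V,P_i,H,J$ agrees outside that event with a tame function of $\omega$ that has the same symmetries.

\section{The decoupling principle}\label{app:dec}
\textbf{Proof sketch.} We smooth both sides of the condition $0\in\cB+\cK$ and add a ridge. Removing one site shows that the site sees a Gaussian field. We then deform the entrywise loss into a Gaussian quadratic along a path that keeps two moments fixed. A differential inequality shows that the field does not change along the path.

\subsection{The smoothed problem}
Fix small $\eta,\kappa>0$. Let $\varphi$ be smooth and even, with $0\le\varphi''\le1$, $\varphi(t)=t^2/2$ for $|t|\le1/2$, and $\varphi'(t)=1$ for $t\ge2$. For a matrix $W$ with singular values $w_k$, put $\varphi[W]=n\sum_k\varphi(w_k/\sqrt n)$. Its gradient is $\sqrt n\varphi'(W/\sqrt n)$, and $\varphi[W]\ge\sqrt n\|W\|_*-2n^2$.

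\textbf{Entrywise part.} Each site carries an independent standard Gaussian $\xi=(z,\tilde g,g')\in(\R^M)^3$. Choose $z_s$ with $\Pp(|z_i|>z_s)=s$. We generate the intervals of $\cB$ as $I(z_i)=\{\sign z_i\}$ if $|z_i|>z_s$, and $I(z_i)=[-1,1]$ otherwise. Choose a smooth odd $\mu$ and a smooth even $\varrho\ge0$ such that $I^\eta=[\mu-\varrho,\mu+\varrho]$ lies in $I$ and
\begin{gather*}
I^\eta=\{0\}\ \text{ for }|z_i|\le\eta,\qquad I^\eta=I\ \text{ for }|z_i|> z_s,\\
I^\eta\subset[-1+\eta,1-\eta]\ \text{ for }|z_i|\le z_s-\eta^2,\ \text{ with equality if also }|z_i|\ge2\eta .
\end{gather*}
Let $\cB_\eta$ be the corresponding box, and let $\tilde G$ be the matrix of all the $\tilde g$. Put
\[
\psi(x,\xi)=\sum_i\big(\mu(z_i)x_i+\varrho(z_i)\varphi(x_i)-\eta\tilde g_ix_i\big),\qquad \Psi(X)=\sum_e\psi(X_e,\xi_e).
\]
Then $\nabla\Psi\in\cB_\eta-\eta\tilde G$. By convexity,
\begin{equation}\label{psilow}
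x^\top\nabla\psi(x,\xi)\ge\psi(x,\xi)\ge x^\top y^\circ-2M\qquad\text{whenever } y_i^\circ\in I^\eta(z_i)-\eta\tilde g_i\text{ for all } i.
\end{equation}

\textbf{Spectral part.} Let $K_\eta$ be $K$ with $\|W\|_\op\le1-\eta$, and put $\cK_\eta=H^\top(\lambda K_\eta)+\operatorname{range}J\subset\cK$. Define
\[
\Phi_0(X)=\lambda\sqrt n\ip{UV^\top}{HX}_F+\lambda(1-\eta)\varphi[\cP HX]+\tfrac12\|JX\|_F^2 .
\]
Then $\nabla\Phi_0\in\cK_\eta$, and
\begin{equation}\label{philow}
\ip{\nabla\Phi_0(X)}{X}_F\ge\Phi_0(X)\ge\ip{Y^\circ}{X}_F-\tfrac12\|Y^\circ\|_F^2-2\lambda n^2\qquad\text{for } Y^\circ\in\cK_\eta .
\end{equation}

The derivative of $\nabla\Phi_0$ in $\omega$ grows with $\|X\|_\op$, so we truncate. Put $b=C_1\kappa^{-2}$ and $b'=C_2b/\kappa$ for large constants $C_1,C_2$. Obtain $\Phi_1$ from $\Phi_0$ by three replacements:
\begin{itemize}
\item replace $U,V,H,J$ by their tame versions;
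\item replace $\frac12\|JX\|_F^2$ by $(4b)^2\varphi[JX/4b]$;
\item then replace $X$ by $b'\sqrt n\,\varphi'(X/(b'\sqrt n))$.
\end{itemize}
Let $\Phi=\Phi_1+\frac\kappa2\|X\|_F^2$. By Fact~\ref{f:tame}, $\nabla\Phi_1$ is tame in $(X,\omega)$, with constants polynomial in $1/\kappa$.

Before the last replacement, the function is convex and its gradient has operator norm at most $Cb\sqrt n$. The nuclear norm bound in Fact~\ref{f:tame} therefore gives $\nabla^2\Phi_1\succeq-Cb/b'$. Hence $\nabla^2\Phi\succeq\kappa/2$ for large $C_2$. Outside an exponentially unlikely event, $\Phi_1=\Phi_0$ on $\{\|X\|_\op\le2b\sqrt n\}$.

The function $\Phi+\Psi$ is invariant under signed permutations of the input coordinates, signed permutations of the output coordinates, and permutations of the clients. Here these act simultaneously and orthogonally on $X$, $\omega$ and $(\xi_e)$. We call a function with these invariances \emph{symmetric}.

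\subsection{Key lemmas}
\begin{lemma}[Fixed point]\label{lem:fp}
There are positive semidefinite $\gamma,\sigma,a,\beta\in\mathcal A$, bounded uniformly in $n$ and with $\gamma,\beta\succeq c$, such that the following holds. Define $x,y,X,Y$ by
\[
y=\nabla\psi(x,\xi),\quad x=\sigma g-\gamma y,\qquad Y=\nabla\Phi(X)=\beta G-aX .
\]
Then, for $j=0,1$,
\begin{equation}\label{fp}
\sA_j(y)=\sN_j(Y),\quad \sA_j(Y)=\sN_j(y),\quad \sA_j(x)=\sN_j(X),\quad \sA_j(X)=\sN_j(x),
\end{equation}
and $\ip xy+\ip XY=0$. Outside an exponentially unlikely event, $\|X\|_\op\le b\sqrt n/2$.
\end{lemma}
\begin{proof}
Take $a,\beta\in\mathcal A$ with $0\preceq a\preceq1$ and $0\preceq\beta\preceq2\sqrt M(1+2/\kappa)$. They determine $X$. Let $\chi$ be the expected diagonal site block of $(\nabla^2\Phi(X)+a)^{-1}$. By symmetry $\chi\in\mathcal A$. Put
\[
\gamma=(\chi^{-1}-a)^{-1},\qquad \sigma_j=(1+\gamma_ja_j)\sN_j(X).
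\]
The bounds on $\nabla^2\Phi$ give $c\preceq\gamma\preceq2/\kappa$.

Now view $y$ as a function of $h=\sigma g$ and $\xi$. Since $0\preceq\nabla^2\psi\preceq1$, the Jacobian $\partial_hy$ is a symmetric matrix between $0$ and $(1+\gamma)^{-1}$. Let $\bar a=\E\,\partial_hy\in\mathcal A$, and put
\[
a'=\bar a(1-\gamma\bar a)^{-1},\qquad \beta_j'=(1+\gamma_ja_j')\sN_j(y).
\]
As $\|y\|\le2\sqrt M$, the continuous map $(a,\beta)\mapsto(a',\beta')$ preserves our domain. Brouwer's theorem gives a fixed point. There, Gaussian integration by parts yields
\begin{equation}\label{fp2}
(1+\gamma_ja_j)\big(\sA_j(y),\sN_j(y),\sA_j(X),\sN_j(X)\big)=(a_j\sigma_j,\ \beta_j,\ \gamma_j\beta_j,\ \sigma_j).
\end{equation}
Together with $x=\sigma g-\gamma y$ and $Y=\beta G-aX$, this gives \eqref{fp}. In component $j$, the residuals of $x$ and $y$ are antiparallel, and so are those of $X$ and $Y$. So \eqref{fp} gives $\ip xy+\ip XY=0$.

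For the lower bound on $\beta$, put $\ell(v)=ve^{-|v|^2/2}$. We have $\partial_{\tilde g}y=-\eta\gamma^{-1}(\gamma^{-1}+\nabla^2\psi)^{-1}$. Integration by parts gives
\begin{equation}\label{stein}
\ip{\Pi_jy}{\ell(\tilde g)}=\tfrac12\E\big[e^{-|\tilde g|^2/2}\tr\Pi_j\partial_{\tilde g}y\big]\le-c .
\end{equation}
Since $\ell(\tilde g)$ is orthogonal to $g$, it follows that $\sN_j(y)\ge c$.

Finally, with $\Phi_0$ in place of $\Phi_1$, the equation for $X$ reads $(\kappa+a+J)X=\beta G-H^\top Y_0$ for some $Y_0\in\lambda K$. Its solution has operator norm at most $C\kappa^{-2}\sqrt n$, with $C$ independent of $C_1$ and $\kappa$. For large $C_1$, this solution also solves the truncated equation.
\end{proof}

\begin{lemma}[One site]\label{lem:cav}
Let $\Phi(X,\omega)+\sum_e\psi(X_e,\xi_e)$ be any smooth symmetric function with $\nabla^2\Phi\succeq\kappa/4$ and $\nabla^2\psi\succeq-\kappa/16$. Suppose that $\nabla\Phi$ obeys the two derivative bounds in \eqref{tame}, and that $\nabla\psi$ has bounded first and second derivatives in $(x,\xi)$. Let $\hat X$ be the minimizer. Then there are bounded $\gamma,\sigma\in\mathcal A$, with $c\preceq\gamma\preceq16/(3\kappa)$, and a coupling in which
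\[
\hat X_e-x\to0\ \text{ in every }L^q,\qquad\text{where } x=\sigma g-\gamma\nabla\psi(x,\xi_e)
\]
and $g$ is independent of $\xi_e$. The convergence is uniform over models with the same constants.
\end{lemma}
\begin{proof}
Replace $\psi(X_e,\xi_e)$ by $t^\top X_e$, where $t\in\R^M$. Let $\mathcal G$ be the gradient of the new objective, $X^t$ its minimizer, and $R^t$ the inverse Hessian there. None of them depends on $\xi_e$. By strong convexity, $X^t$ and $R^t$ are $C$-Lipschitz in $t$ and in the Gaussian inputs, in the Frobenius and operator norms respectively. Let $\mathsf r$ be one of the $M$ columns of $R^t$ at site $e$, and put $\epsilon_t=\max_{f\ne e}|\mathsf r_f|$.

\emph{The response is delocalized.} We have $\sum_f|\mathsf r_f|^2\le C$. The orbit of $f\neq e$ under the permutations fixing $e$ has at least $n-1$ elements. So for each scalar coordinate $\mathsf r_k$ outside site $e$, the probability $\pi_k=\Pp(|\mathsf r_k|>\zeta)$ is at most $C/(\zeta^2n)$, and $\sum_k\pi_k\le C/\zeta^2$.

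The $(\zeta/C)$-neighborhood of $\{|\mathsf r_k|>2\zeta\}$ lies in $\{|\mathsf r_k|>\zeta\}$. Gaussian isoperimetry gives $\Pp(|\mathsf r_k|>2\zeta)\le\pi_ke^{-c\zeta\sqrt{\log n}}$ for large $n$. Summing over $k$ shows that the bounded variable $\epsilon_t$ tends to zero in probability.

\emph{The field is Gaussian.} For directions $u,v$ in the joint space of $X$ and the Gaussian inputs, our hypotheses give
\begin{equation}\label{third}
|\mathsf r^\top\mathrm D^2\mathcal G[u,v]|\le C(n^{-1/2}+\epsilon_t)|u||v| .
\end{equation}
The derivatives of $R^t_{ee}$, in $t$ and in the inputs, have the form on the left. So $R^t_{ee}\to\gamma:=\E R^0_{ee}$ in probability, in the sense that the difference tends to zero, by the Poincar\'e inequality. This is uniform on compact sets of $t$, because $R^t$ is Lipschitz.

Let $h=X^0_e$. Differentiating $\mathcal G(X^0)=0$ twice and using \eqref{third} shows that the Hessian of each coordinate of $h$ has operator norm at most $C(n^{-1/2}+\epsilon_0)$. Its gradient is bounded. By Fact~\ref{f:tools}(a), applied to linear combinations, $h$ is asymptotically Gaussian. By symmetry it is centered, and its covariance $\sigma^2$ and the matrix $\gamma$ lie in $\mathcal A$.

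\emph{Restoring the site.} We have $\hat X=X^t$ at $t=\nabla\psi(\hat X_e,\xi_e)$. The vector $\hat X_e$ is Lipschitz and centered, hence subgaussian, so this $t$ is tight. Since $\partial_tX_e^t=-R^t_{ee}$, we get $\hat X_e=h-\gamma\nabla\psi(\hat X_e,\xi_e)+o_\Pp(1)$. The solution of this equation is Lipschitz in $h$. Subgaussian tails give convergence in $L^q$.
\end{proof}

\subsection{Formal statement and proof}
\begin{proposition}[Decoupling]\label{prop:dec}
Let $\hat X$ minimize the smoothed objective $\Phi+\Psi$, and let $x$ be as in Lemma~\ref{lem:fp}. Then $\hat X_e$ and $x$ can be coupled so that $\hat X_e-x\to0$ in $L^2$. Moreover, the projection $X'$ of $\hat X$ onto $\{\|X\|_\op\le b\sqrt n\}$ satisfies $\E\|\hat X-X'\|_F^2=o(n^2)$.
\end{proposition}
\begin{proof}
Write $\mathbf c=(\gamma_0,\gamma_1,\sigma_0^2,\sigma_1^2)$ for a generic parameter, and $\mathbf c^*$ for that of Lemma~\ref{lem:fp}. Let $\bar a$ and $y(h,\xi)$ be as in the proof of that lemma, and put $\nu=\sum_j\sN_j(y)\Pi_j$.

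\textbf{The path.} For $\theta\in[0,\pi/2]$ define
\[
y_\theta(h,\xi)=\bar ah+\cos\theta\,\big(y(h,\xi)-\bar ah\big)-\sin\theta\,\nu g' .
\]
Its Jacobian in $h$ is symmetric and lies between $0$ and $(1+\gamma^*)^{-1}$. Hence the relations
\[
\nabla\psi_\theta(h-\gamma^*y_\theta,\xi)=y_\theta,\qquad \psi_\theta(0,\xi)=0
\]
define a convex function $\psi_\theta$. All derivatives of $\nabla\psi_\theta$ in $(x,\xi)$ of positive order are bounded, and $\theta$-derivatives grow at most polynomially. The endpoints are $\psi_0=\psi$ and $\psi_{\pi/2}=\frac12x^\top ax-x^\top\beta g'$. For $h=\sigma^*g$,
\begin{equation}\label{match}
\|\Pi_jy_\theta\|^2\ \text{ and }\ \E\,\partial_hy_\theta\ \text{ do not depend on }\theta .
\end{equation}

\textbf{Observables that determine $\mathbf c$.} Put $B=\ell(\tilde g)+\ell(g')$ and $h^*=x+\gamma^*\nabla\psi_\theta(x,\xi)$. Let $O_\theta(x,\xi)$ consist of the six functions
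\[
B^\top\Pi_jx,\quad B^\top\Pi_j\nabla\psi_\theta(x,\xi)\quad(j=0,1),\qquad \sum_i\cos h_i^*,\qquad \cos\sum_ih_i^* .
\]
Let $\E_{\mathbf c}$ refer to the law $x=\sigma g-\gamma\nabla\psi_\theta(x,\xi)$. Since $\sigma g$ is independent of $\xi$,
\[
\E_{\mathbf c}B^\top\Pi_jx=-\gamma_j\,\E_{\mathbf c}B^\top\Pi_j\nabla\psi_\theta .
\]
At $\mathbf c^*$ the last expectation is at most $-c(\cos\theta+\sin\theta)$, by \eqref{stein} and $\nu\succeq c$. So the first four observables control $\gamma-\gamma^*$. As $h^*=\sigma g+O(|\gamma-\gamma^*|)$ in $L^2$, the last two then control $\sigma_0^2$ and $\sigma_1^2$. Thus, on the compact parameter set of Lemma~\ref{lem:cav},
\begin{equation}\label{ident}
|\mathbf c-\mathbf c^*|\le C\,|\E_{\mathbf c}O_\theta-\E_{\mathbf c^*}O_\theta| .
\end{equation}

\textbf{Free energy.} Choose a smooth even $f$ with $f''$ eventually constant, $f=0$ on $[0,b/2]$, and $f(t)\ge(|t|-b)_+^2$. Define $f[\cdot]$ like $\varphi[\cdot]$. For small $q=(p,p')\in\R^6\times\R$, put
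\begin{align*}
\mathcal D(\theta,\mathbf c,p)&=\E\min_x\Big\{\tfrac12(x-\sigma g)^\top\gamma^{-1}(x-\sigma g)+(\psi_\theta+p^\top O_\theta)(x,\xi)\Big\},\\
w(\theta,q)&=n^{-2}\,\E\min_X\Big\{\Phi(X)+p'f[X]+\sum_e(\psi_\theta+p^\top O_\theta)(X_e,\xi_e)\Big\}-\mathcal D(\theta,\mathbf c^*,p).
\end{align*}
The function $\mathcal D$ is smooth with bounded derivatives. For the variables $\sigma_j^2$ this follows from the heat equation. By strong convexity, $\nabla_qw$ and $\nabla_q^2w$ are bounded.

Lemma~\ref{lem:cav} applies to the perturbed model and supplies a parameter $\mathbf c=\mathbf c(\theta,q)$. The envelope theorem gives, uniformly in $(\theta,q)$,
\begin{equation}\label{env}
\nabla_{\theta,p}\,w=\nabla_{\theta,p}\mathcal D(\theta,\mathbf c,p)-\nabla_{\theta,p}\mathcal D(\theta,\mathbf c^*,p)+o(1).
\end{equation}
At $(\theta,\mathbf c^*,0)$ we have $\partial_{\gamma_j}\mathcal D=-\frac12\|\Pi_jy_\theta\|^2$ and $\partial_{\sigma_j^2}\mathcal D=\frac12\E\tr\Pi_j\partial_hy_\theta$. By \eqref{match}, $\nabla_{\mathbf c}\partial_\theta\mathcal D$ vanishes there. Hence
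\[
|\partial_\theta w|\le C(|\mathbf c-\mathbf c^*|^2+|p|^2)+o(1).
\]
Also \eqref{ident} and \eqref{env} give
\begin{equation}\label{cc}
|\mathbf c-\mathbf c^*|\le C(|\nabla_pw|+|p|)+o(1).
\end{equation}
With $d(\theta)=|\nabla_qw(\theta,0)|$, we obtain
\begin{equation}\label{di}
|\partial_\theta w(\theta,q)|\le C\big(d(\theta)^2+|q|^2\big)+o(1).
\end{equation}

\textbf{The Gaussian endpoint.} At $\theta=\pi/2$ and $q=0$, the minimizer is the matrix $X$ of Lemma~\ref{lem:fp}, with $G=(g_e')$. Lemma~\ref{lem:cav} says that $X_e=(1+\gamma a)^{-1}(\sigma g+\gamma\beta g')+o(1)$. Comparing with \eqref{fp2} and using $\beta\succeq c$ gives $\mathbf c-\mathbf c^*\to0$. Also $\E f[X]=o(n^2)$. So $d(\pi/2)\to0$.

\textbf{Propagation.} Suppose that $d\to0$ at one end of an interval of length $\tau$. Let $\bar d=\limsup_n\sup d$, the supremum being over this interval. Integrate \eqref{di} at $q=0$ and at $|q|=\zeta$, subtract, and apply Taylor's formula in $q$. This gives
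\[
\zeta\bar d\le C_0(\zeta^2+\tau\bar d^2).
\]
We may take $\zeta=\bar d/(2C_0)$, after enlarging $C_0$ so that this value is small enough. Then $\bar d=0$ whenever $\tau<1/(4C_0^2)$. Finitely many such steps give $d(0)\to0$.

Now \eqref{cc} and Lemma~\ref{lem:cav} give the first claim. The second follows from $\partial_{p'}w(0,0)=n^{-2}\E f[\hat X]\to0$.
\end{proof}

We record two consequences. First, $\hat X$ is Lipschitz in the Gaussian inputs, so
\begin{equation}\label{norm}
\|\hat X\|_F/n=\|x\|+o_\Pp(1),\qquad\text{and }\|x\|=\|X\|\text{ by \eqref{fp}}.
\end{equation}
Second, put $Y'=\nabla\Phi_1(X')$. W.h.p.\ $Y'=\nabla\Phi_0(X')\in\cK_\eta$. Stationarity of $\hat X$ gives
\begin{equation}\label{res}
E:=Y'+\nabla\Psi(\hat X)\quad\text{satisfies}\quad \E\|E+\kappa\hat X\|_F^2=o(n^2).
\end{equation}
The matrix $E$ is a Lipschitz function of the Gaussian inputs. For fixed $\eta$, its Lipschitz constant is polynomial in $1/\kappa$.

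\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Proof sketch.} If the truth is a minimizer, the fixed point is nearly an admissible pair with zero gaps. If the margin is positive, the residual $E$ has very small tails. It then splits into a part with small entries and a part with small operator norm. A little reserved slack in $\cB$ and $K$ absorbs both parts.

\subsection{Key lemmas}
\begin{lemma}[Optimality forces zero gaps]\label{lem:tight}
Suppose that the probability that the truth minimizes (P) does not tend to zero. Then for every $\zeta>0$ there are infinitely many $n$ with an admissible pair whose four gaps lie in $[-\zeta,\zeta]$.
\end{lemma}
\begin{proof}
On that event there is $Y^\sharp\in\cK\cap(-\cB)$, and $\|Y^\sharp\|_F^2\le Mn^2$. W.h.p.\ we can move $Y^\sharp$ into $\cK_\eta$, and $-Y^\sharp$ into $\cB_\eta-\eta\tilde G$, at Frobenius cost $\epsilon(\eta)n$, where $\epsilon(\eta)\to0$ as $\eta\to0$. Add \eqref{philow} at $X'$ to \eqref{psilow} at $\hat X$, and use \eqref{res}:
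\[
\kappa\|\hat X\|_F^2\le Cn^2+2\epsilon(\eta)n\|\hat X\|_F+o_\Pp(n^2).
\]
Here $C$ does not depend on $\eta$ or $\kappa$. By \eqref{norm}, $\kappa\|X\|\le C\sqrt\kappa+2\epsilon(\eta)+o(1)$ along a subsequence.

The pair $(y+\eta\tilde g,\,Y-\kappa X)$ is admissible. By \eqref{fp}, its gaps are $O(\eta+\kappa\|X\|)+o(1)$. Take $\eta$ and $\kappa$ small.
\end{proof}

\begin{lemma}[Splitting a small Lipschitz matrix]\label{lem:split}
Let $E\in\R^{Mn\times n}$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, with the same law as $-E$. Suppose that $\Pp(|E_{jk}|>\zeta)\le\pi_0<1/2$ for all $j,k$, where $\Lambda,\zeta,\pi_0$ are fixed. Then w.h.p.\ $E=E'+E''$ with
\[
\max_{jk}|E'_{jk}|\le2\zeta,\qquad \|E''\|_\op\le C\Lambda\pi_0^{1/5}\sqrt n,
\]
where $C$ depends only on $M$.
\end{lemma}
\begin{proof}
Let $E''$ be the entrywise soft threshold of $E$ at $2\zeta$. Let $\mathcal E$ be the event that at most a $2\pi_0$ fraction of each row and column of $E''$ is nonzero. Bound the indicator of $(2\zeta,\infty)$ by a ramp that starts at $\zeta$. Gaussian concentration and a union bound then give $\Pp(\mathcal E)\to1$.

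Put $k=\pi_0^{-1/2}$. Every unit vector is the sum of a \emph{flat} part, with entries at most $\sqrt{k/n}$, and a \emph{sparse} part, with at most $n/k$ nonzero entries. For $|u|,|v|\le1$, the function $u^\top E''v$ is $\Lambda$-Lipschitz.

If $u$ or $v$ is flat, its restriction to $\mathcal E$ is $C\Lambda\sqrt{k\pi_0}$-Lipschitz. Indeed, for two points of $\mathcal E$, the sum of $u_j^2v_l^2$ over the entries that are nonzero at either point is at most $Ck\pi_0$. Extend this restriction to the whole space with the same constant. By symmetry, the extension is nonnegative with probability at least $1/4$ and nonpositive with probability at least $1/4$. So it is subgaussian around zero at that scale.

Take $1/12$-nets inside the unit ball, the flat vectors and the sparse vectors. Their log-cardinalities are at most $Cn$, $Cn$ and $Cn\log(ek)/k$. Write $u^\top E''v$ as the sum of a flat--arbitrary, a sparse--flat and a sparse--sparse term. Passing to the nets costs at most $\frac12\|E''\|_\op$. A union bound gives, w.h.p.,
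\[
\|E''\|_\op\le C\Lambda\sqrt n\Big(\sqrt{k\pi_0}+\sqrt{\log(ek)/k}\Big)\le C\Lambda\pi_0^{1/5}\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}[Random compression of the nuclear norm]\label{lem:comp}
Let $P,Q$ be independent uniformly random projectors in $\R^n$ of ranks at least $cn$. Let $0\in\mathcal S\subset\R^{n\times n}$ be deterministic with Frobenius radius $O(n^{-1/2})$. Then w.h.p.
\[
\sqrt n\|\Delta\|_*\le C\big(\sqrt n\|P\Delta Q\|_*+w(\mathcal S)\big)+o(1)\qquad\text{for all }\Delta\in\mathcal S .
\]
\end{lemma}
\begin{proof}
Write $P=O_1^\top P_0O_1$ and $Q=O_2^\top Q_0O_2$ with $O_1,O_2$ Haar on $SO(n)$. Put $\epsilon=c^2/6$, $B_1=P_0+\epsilon(I-P_0)$ and $B_2=Q_0+\epsilon(I-Q_0)$. Let $W_\Delta=B_1O_1\Delta O_2^\top B_2$ and $f_\Delta=\sqrt n\|W_\Delta\|_*$. Then
\[
\sqrt n\|P\Delta Q\|_*\le f_\Delta\le\sqrt n\|P\Delta Q\|_*+3\epsilon\sqrt n\|\Delta\|_* .
\]
Jensen's inequality gives $\E f_\Delta\ge c^2\sqrt n\|\Delta\|_*$.

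Along $O_1\mapsto e^{tA}O_1$, the rank of $W_\Delta$ is constant. The derivative of $f_\Delta$ is therefore
\[
\sqrt n\,\big\langle B_1AB_1^{-1},(W_\Delta W_\Delta^\top)^{1/2}\big\rangle_F .
\]
A similar formula holds for $O_2$. By Fact~\ref{f:tools}(d), $f_\Delta-f_{\Delta'}$ is $C\sqrt n\|\Delta-\Delta'\|_F$-Lipschitz. Facts~\ref{f:tools}(c) and (b), with $u=n^{1/4}$, give $\sup_{\mathcal S}|f_\Delta-\E f_\Delta|\le Cw(\mathcal S)+o(1)$ w.h.p. Combining these bounds proves the lemma.
\end{proof}

\subsection{Formal proof}
\textbf{The limit exists.} Let $\mathcal R_n$ be the set of $(\sA_0(Y),\sA_1(Y),q_0,q_1)$ with $Y\in\cK$ and $q_j\ge\|\Pi_jY\|^2/d_j$. It is convex. Its support function is $+\infty$ if some $q_j$ has a positive coefficient. If both coefficients are negative, it has the form
\[
n^{-2}\,\E\max_{Y\in\cK}\big\{\ip{\beta G}{Y}_F-\tfrac12\ip{Y}{aY}_F\big\},\qquad \beta\in\mathcal A,\quad 0\prec a\in\mathcal A .
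\]
In the parametrization of Fact~\ref{f:par}, this problem has a condition number bounded independently of $n$. Projected gradient ascent therefore converges at a rate independent of $n$.

Projection onto $\lambda K$ clips singular values. So each iterate is built from independent Gaussian matrices by products and continuous functional calculus. By asymptotic freeness \citep{voiculescu1991}, normalized traces of such expressions converge. Hence the support functions converge on a dense set, and the sets $\mathcal R_n$ converge \citep[Theorems 7.17 and 11.34]{rw1998}. The personal side does not depend on $n$, and by Fact~\ref{f:bdd} only a bounded part of $\mathcal R_n$ matters. So $\mathfrak m_n(s)$ converges.

\textbf{Part (iii).} It suffices to show that $\mathfrak m(s)\ge0$ implies $\mathfrak m(s')>0$ for $s'<s$. Take pairs whose gaps are at least $-o(1)$, so that $\sA_j(y)\ge-o(1)$. Obtain intervals of density $s'$ by enlarging each singleton to $[-1,1]$ independently with probability $1-s'/s$.

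With probability $p_0=(s-s')^M$, all $M$ intervals are singletons and all are enlarged. On this event $y$ is a uniform sign vector independent of $g$. Replace it there by $\frac12\proj_{[-1,1]^M}(g)$. Each $\sA_j(y)$ increases by a positive constant, and each $\sA_j(y)^2+\sN_j(y)^2$ decreases by at least $3p_0/4$. So all four gaps increase by a positive constant.

\textbf{Part (ii).} This follows from Lemma~\ref{lem:tight}.

\textbf{Part (i), step 1: the residual has small tails.} Take admissible pairs whose gaps are bounded below by a positive constant. They are bounded by Fact~\ref{f:bdd}. For a small fixed $\eta$, we can move them to pairs $(y^\circ,Y^\circ)$ with nonnegative gaps, $y_i^\circ\in I^\eta(z_i)-\eta\tilde g_i$ and $Y^\circ\in\cK_\eta$. Constants below may depend on $\eta$ but not on $\kappa$.

By Cauchy--Schwarz and \eqref{fp},
\[
\ip{x}{y^\circ}+\ip{X}{Y^\circ}\ge\sum_jd_j\Big[\sN_j(X)\big(\sA_j(y^\circ)-\sN_j(Y^\circ)\big)+\sN_j(x)\big(\sA_j(Y^\circ)-\sN_j(y^\circ)\big)\Big]\ge0 .
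\]
So \eqref{psilow} and \eqref{philow} give $0=\ip xy+\ip XY\ge\kappa\|X\|^2-C$ for large $n$. Thus $\|x\|^2\le C/\kappa$.

On the event that all $|z_i|\le\eta$, we have $x=\sigma g+\eta\gamma\tilde g$. Hence $\sigma,\gamma\preceq C/\sqrt\kappa$, and so $\kappa|x|\le C\sqrt\kappa(1+|g|+|\tilde g|)$ always. By Proposition~\ref{prop:dec}, \eqref{res} and symmetry, each entry of $E$ satisfies
\[
\Pp(|E_{jk}|>\zeta)\le Ce^{-c\zeta^2/\kappa}+o(1).
\]

\textbf{Step 2: an approximate certificate.} Put $\tn X=\|X\|_1+\sqrt n\|X\|_*$. The Lipschitz constant of $E$ is polynomial in $1/\kappa$, while its tails are exponentially small. So for small $\kappa$, Lemma~\ref{lem:split} gives $|\ip EX_F|\le2\zeta\tn X$ for all $X$, w.h.p. Define
\[
\Gamma(X)=\max_{Y\in\cB_\eta}\ip YX_F+\lambda\max_{W\in K_\eta}\ip{W}{HX}_F .
\]
If $JX=0$, then $\ip EX_F\le\Gamma(X)-\eta\ip{\tilde G}{X}_F$. The function $\Gamma$ does not involve $\kappa$ or $\tilde G$, the sign of $\tilde G$ can be reversed, and $\zeta$ is arbitrary. Therefore, w.h.p.,
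\begin{equation}\label{cert}
\Gamma(X)\ge\eta|\ip{\tilde G}{X}_F|-o(1)\tn X\qquad\text{for all $X$ with }JX=0 .
\end{equation}

\textbf{Step 3: the slack controls the whole norm.} Let $\Omega$ be the set of entries with $|z_i|\le z_s-\eta^2$, and let $\Omega'$ be the set with $\eta<|z_i|\le z_s$. These are Bernoulli sets, and for small $\eta$ their rates satisfy $p>p'$. We claim that for some $t>0$, w.h.p.,
\begin{equation}\label{slack}
\|X_\Omega\|_1+\sqrt n\|\cP HX\|_*\ge t\tn X\qquad\text{for all $X$ with }JX=0 .
\end{equation}
The claim involves only the joint law of $\Omega$ and $\omega$. So we may replace $\Omega$ by $\Omega'\cup\Omega''$, where $\Omega''$ is an independent Bernoulli set of a suitable rate $p''>0$. Put
\[
\mathcal S_t=\{X:JX=0,\ \tn X\le1,\ \|X_{\Omega'}\|_1+\sqrt n\|\cP HX\|_*\le t\}.
\]
This set has radius at most $n^{-1/2}$ and is independent of $\tilde G$ and $\Omega''$.

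The intervals of $\cB_\eta$ outside $\Omega'$ are points, so $\Gamma(X)+\Gamma(-X)\le Ct$ on $\mathcal S_t$. By \eqref{cert} and Gaussian concentration in $\tilde G$, w.h.p.\ $w(\mathcal S_t)\le Ct+o(1)$. By Hoeffding's inequality, the process $\|X_{\Omega''}\|_1-p''\|X\|_1$ has subgaussian increments. Fact~\ref{f:tools}(b) then shows that, w.h.p., every $X$ with $\tn X=1$ that violates \eqref{slack} lies in
\[
\mathcal U_t=\{X:\tn X\le1,\ \|X\|_1\le Ct\}.
\]

Split a Gaussian matrix into its entrywise clip at a level $R$ and a remainder. By \citet{latala2005}, the remainder has expected operator norm at most $Ce^{-cR^2}\sqrt n$. So $w(\mathcal U_t)\le CRt+Ce^{-cR^2}$, which can be made to tend to zero with $t$, uniformly in $n$.

Condition on the data and apply Lemma~\ref{lem:comp} to $H\mathcal U_t$ and the two projectors in $\cP$. The width of this set is at most $\|H\|_\op\,w(\mathcal U_t)$. For a violating $X$ we get
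\[
\sqrt n\|HX\|_*\le C(t+w(\mathcal U_t))+o(1).
\]
Next apply Lemma~\ref{lem:comp} to the $i$-th blocks of $\mathcal U_t$, with $P=P_i$ and an auxiliary $Q$. Since $JX=0$ means $P_iX_i=P_iHX$, the same bound holds for $\sqrt n\|X_i\|_*$. For small $t$ this contradicts $\tn X=1$, which proves \eqref{slack}.

\textbf{Step 4: conclusion.} On $\Omega$, the interval of $\cB$ contains the $\eta$-neighborhood of the interval of $\cB_\eta$. By the subgradient inequality, the objective of (P) at a feasible point exceeds its value at the truth by at least
\[
\Gamma(X)+\eta\|X_\Omega\|_1+\eta\lambda\sqrt n\|\cP HX\|_*\ge c\tn X .
\]
The last inequality uses \eqref{cert} and \eqref{slack}. Since $L-L^*=HX$ and $\|H\|_\op\le C$, this proves (i). \qed

\section{Proof of Theorem \ref{thm:add}}\label{app:add}
\textbf{Proof sketch.} To first order each client is at its own $\ell_1$ threshold. Forcing the sum of the dual variables into $\lambda K$ moves each of them by $O(M^{-1/2})$. We compute the total cost of this move on both sides. All terms cancel except the squared distance from a Gaussian matrix to a multiple of $K$.

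In this appendix $o(1)$ refers to $n\to\infty$ followed by $M\to\infty$, and constants do not depend on $M$. Write $\delta=\delta_{\rm sp}\in(0,1)$ and $k=\sqrt{\delta/(1-\delta)}$. Adding samples shrinks the feasible set, so it suffices to treat $\alpha=\delta+c_0/M$ with $c_0=c_*\pm\epsilon$.

Write $\bar v=M^{-1/2}\sum_iv_i$ and $\|v\|_{\rm c}^2=\|\Pi_1v\|^2/(M-1)$. Then
\begin{equation}\label{pyth}
\|v\|^2=(M-1)\|v\|_{\rm c}^2+\|\bar v\|^2 .
\end{equation}
The quantities $\sA_0(v)$ and $\sN_0(v)$ depend only on $\bar v$, and we also apply them to $\bar v$.

We have $\delta_{\rm sp}(t)=\E\dist(g_1,tI_1)^2$. Put $y_i^0=\proj_{tI_i}(g_i)$. At $t=t_*$, stationarity in $t$ gives $\E(g_i-y_i^0)y_i^0=0$. With Gaussian integration by parts, this yields
\begin{equation}\label{dt}
\E\,g_iy_i^0=\E(y_i^0)^2=\Pp(g_i\in t_*I_i)=1-\delta .
\end{equation}

\subsection{Key lemmas}
\begin{lemma}[Cost on the personal side]\label{lem:ps}
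Let $t\to t_*$. If $v_i\in tI_i$ and $\|\bar v\|=O(1)$, then
\[
\|g-v\|^2\ge M\delta+\|\bar v-\bar y^0\|^2/(1-\delta)-o(1).
\]
Conversely, let $t=t_*$, and let $z$ be a linear combination of $\bar g$ and $\bar y^0$ with bounded coefficients. Then some such $v$ satisfies $\|\bar v-z\|=o(1)$ and $\|v-y^0\|=O(1)$, and attains the bound up to $o(1)$.
\end{lemma}
\begin{proof}
For a scalar $h$, minimizing coordinatewise gives
\begin{equation}\label{tilt}
\min_{v_i\in tI_i}\big\{|g-v|^2-2h\bar v\big\}=|g-y^0|^2-2\sum_i\int_0^{h/\sqrt M}\proj_{tI_i}(g_i+u)\,du .
\end{equation}
The derivative of $\sum_i\proj_{tI_i}(g_i+u)$ is the number of $i$ with $g_i+u$ in the interior of $tI_i$. Its expectation is largest at $u=0$. By the Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{dt}, this number is at most $M(1-\delta+o(1))$ for all $u$, outside an event of probability $e^{-c\sqrt M}$.

Outside that event, the right side of \eqref{tilt} is at least $|g-y^0|^2-2h\bar y^0-(1-\delta+o(1))h^2$. Optimize over $h$ pointwise and take expectations. The exceptional event is negligible because $|\bar v-\bar y^0|^2\le CM$. This proves the inequality.

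For the converse, take $h=(z-\bar y^0)/(1-\delta)$ and $v_i=\proj_{t_*I_i}(g_i+h/\sqrt M)$, the minimizer in \eqref{tilt}. The variable $h$ has bounded moments. For $u=o(1)$ the count above is $M(1-\delta+o(1))$. Hence $\bar v=\bar y^0+(1-\delta)h+o(1)$ in $L^2$, and the bound on \eqref{tilt} is an equality up to $o(1)$ in $L^1$.
\end{proof}

\begin{lemma}[Cost on the global side]\label{lem:gs}
Put $Z^0=M^{-1/2}\sum_iP_iG_i$, and let $Z$ be a random matrix with $\|Z\|_F\le Cn$. Among all $W$ with $W_i=P_iW_i$ and $\bar W=Z$,
\[
\min\|G-W\|^2=M(1-\alpha)+\|Z-Z^0\|^2/\delta+o(1).
\]
The minimizer is $W_i=P_iG_i+\sqrt MP_iT^{-1}(Z-Z^0)$. For bounded $\tau\ge0$, the least value of $\|Z-Z^0\|^2/\delta$ over $Z\in\tau K$ is $\delta_{\rm lr}(\tau/\sqrt\delta)+o(1)$.
\end{lemma}
\begin{proof}
Least squares gives the stated minimizer and the value $M(1-m/n)+\ip{Z-Z^0}{(T/M)^{-1}(Z-Z^0)}$. For a unit vector $u$, the variables $|P_iu|^2$ are independent with subgaussian fluctuations $C/\sqrt n$. A net argument gives $\|T/M-\alpha I\|_\op\le C/\sqrt M$ outside an exponentially unlikely event. This proves the first claim.

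Given the data, $Z^0=(T/M)^{1/2}\hat G$ with $\hat G$ standard Gaussian and independent of $U,V$. So $\|Z^0-\sqrt\delta\hat G\|=o(1)$. The quarter-circle law for $\cP\hat G$ gives $n^{-2}\E\dist(\hat G,tK)^2\to\delta_{\rm lr}(t)$.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $t\to t_*$. For bounded $z$ and $Z$, put
\[
\Theta(z,Z)=1+\frac{\|z-\bar y^0\|^2}{1-\delta}-\|\bar g-z\|^2-\|\bar G-Z\|^2 .
\]
Suppose that $\sA_0(Z)=k\sN_0(z)+o(1)$ and $\sN_0(Z)=k\sA_0(z)+o(1)$. Then $\Theta\ge-o(1)$. If the parts of $z$ and $\bar y^0$ orthogonal to $\bar g$ are positively proportional, then $\Theta=o(1)$.
\end{lemma}
\begin{proof}
Write $u=\sA_0(z)$ and $v=\sN_0(z)$. By \eqref{dt} and the triangle inequality, up to $o(1)$,
\[
\|z-\bar y^0\|^2\ge(u-1+\delta)^2+\big(v-\sqrt{\delta(1-\delta)}\big)^2,
\]
with equality in the proportional case. Dividing by $1-\delta$ and subtracting $\|\bar g-z\|^2=(1-u)^2+v^2$ leaves $k^2(u^2+v^2)-2kv$. On the other hand, $\|\bar G-Z\|^2=1-2kv+k^2(u^2+v^2)+o(1)$.
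\end{proof}

\subsection{Formal proof}
\textbf{Failure.} Let $c_0=c_*-\epsilon$. Suppose that, for arbitrarily large $M$, (P) does not fail w.h.p. Lemma~\ref{lem:tight} gives arbitrarily large $n$ and admissible pairs whose gaps are at most $M^{-2}$ in absolute value.

Since $\bar Y\in\lambda_0K$, both $\|\bar Y\|$ and $\|\bar y\|$ are bounded. Put $v=\sA_1(y)$, $u=\sA_1(Y)$ and $R^2=u^2+v^2$. Both $\|y\|_{\rm c}^2$ and $\|Y\|_{\rm c}^2$ equal $R^2+O(M^{-2})$. As $Ms\le\|y\|^2\le M$, we have $s/2\le R^2\le2$ for large $M$. Put $t=v/R^2$, $t'=u/R^2$ and $d=u^2/R^2$. Then
\begin{equation}\label{dd}
\|g-ty\|_{\rm c}^2=d+O(M^{-2}),\qquad \|G-t'Y\|_{\rm c}^2=1-d+O(M^{-2}).
\end{equation}

We have $\|g-ty\|^2\ge M\delta_{\rm sp}(|t|)$ and $\|G-t'Y\|^2\ge M(1-m/n)$. By \eqref{pyth}, $\delta_{\rm sp}(|t|)\le d+o(1)\le\delta+o(1)$. Since $u,v\ge-M^{-2}$, it follows that $t\to t_*$, $d\to\delta$ and $t'\to kt_*$.

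Now add the two equations in \eqref{dd}, and use \eqref{pyth} with Lemmas~\ref{lem:ps} and~\ref{lem:gs}. This gives
\[
c_0=M(\alpha-\delta)\ge\Theta(t\bar y,t'\bar Y)+\|t'\bar Y-Z^0\|^2/\delta-o(1).
\]
The gaps with $j=0$ tend to zero, so Lemma~\ref{lem:cancel} gives $\Theta\ge-o(1)$. Since $t'\bar Y\in t'\lambda_0K$ and $k/\sqrt\delta=1/\sqrt{1-\delta}$, Lemma~\ref{lem:gs} bounds the second term below by $c_*-o(1)$. This contradicts $c_0=c_*-\epsilon$.

\textbf{Success.} Let $c_0=c_*+\epsilon$, and fix small constants $0<\zeta'\ll\zeta\ll\epsilon$. For $|t'-kt_*|\le\zeta'$, let $Z=\proj_{t'\lambda_0K}(Z^0)$, and let $W$ be the minimizer in Lemma~\ref{lem:gs}. Then $Y=W/t'$ lies in $\cK$.

Let $Z_*$ be $Z$ at $t'=kt_*$. Given the data, $\bar G-Z^0$ is centered and independent of $Z_*$. So $\sA_0(Z_*)=\ip{Z_*}{Z^0}$, and this is at least a positive constant by the quarter-circle law. Choose $z$ in the span of $\bar g$ and $\bar y^0$, in the proportional case of Lemma~\ref{lem:cancel}, with
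\[
\sA_0(z)=\sN_0(Z_*)/k+\zeta,\qquad \sN_0(z)=\sA_0(Z_*)/k-\zeta .
\]
Take $v$ from Lemma~\ref{lem:ps} and put $y=v/t_*$. The pair $(y,Y)$ is admissible. Its two gaps with $j=0$ are at least $\zeta/(2t_*)$ for every allowed $t'$.

Lemma~\ref{lem:cancel} and continuity give $\Theta(z,Z)=O(\zeta)+o(1)$. So \eqref{pyth} and Lemmas~\ref{lem:ps} and~\ref{lem:gs} yield
\[
(M-1)\big(\|g-v\|_{\rm c}^2+\|G-W\|_{\rm c}^2\big)=M-1-c_0+c_*+O(\zeta)+o(1)\le M-1-\epsilon/2 .
\]
The minimum of $\|g-\tau y\|_{\rm c}^2$ over $\tau$ is $\sN_1(y)^2/(\sA_1(y)^2+\sN_1(y)^2)$, and likewise for $Y$. Also $v-y^0$ and $W-(P_iG_i)_i$ have norm $O(1)$, so
\[
t_*(\sA_1,\sN_1)(y)\to\big(1-\delta,\sqrt{\delta(1-\delta)}\big),\qquad t'(\sA_1,\sN_1)(Y)\to\big(\delta,\sqrt{\delta(1-\delta)}\big).
\]
The previous inequality therefore implies
\[
\frac{\sA_1(y)}{\sN_1(Y)}\cdot\frac{\sA_1(Y)}{\sN_1(y)}\ge1+\frac{c\epsilon}{M}.
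\]
The two ratios are continuous in $t'$, and they tend uniformly to $t'/(kt_*)$ and $kt_*/t'$. By the intermediate value theorem, some allowed $t'$ makes them equal. Both gaps with $j=1$ are then at least $c'\epsilon/M$, for all large $n$. Hence $\mathfrak m(s)>0$ for every large $M$, and Theorem~\ref{thm:main}(i) completes the proof. \qed

\end{document}
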